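# Where Must an Honest Surrogate Interval Pay? A Sharp Threshold Beyond the Detection-Damage Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen (2026) finds a band of surrogacy violations that invalidate the surrogate-index interval but usually escape a Hausman-type diagnostic. We ask whether the cost of using the index can be confined to that band. Can an interval cover at every violation, be narrower than PPI++ when surrogacy holds, and be no wider than PPI++ once the violation is detectable?

We answer this exactly in the Gaussian model for the two estimators. The extra expected width can be confined to violations below $\bar\theta$ diagnostic standard errors if and only if $\bar\theta>2rz$. Here $z$ is the normal critical value and $r$ is the correlation between PPI++ and the diagnostic. In Chen's main design, the diagnostic already has 93% power at this threshold.

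The impossibility follows from a closed-form inequality. Suppose a level-$(1-\alpha)$ confidence set has expected half-width $\ell_0$ under surrogacy and worst-case expected half-width $L$, both in PPI++ standard errors. Then
$$\Phi(-\ell_0)+\Phi(\ell_0-2L)\le\alpha .$$
As $\varepsilon\to0$, a worst-case premium of $\varepsilon$ over PPI++ buys a best relative saving asymptotic to $\sqrt{2\varepsilon}/z$, whatever the value of $r$. In Chen's design an explicit interval saves 5.6% for a 1% premium, and no procedure saves more than 6.2%. We also show that the nominal 95% interval of Chen's hybrid estimator has worst-case coverage 90.6%, provided the difference of the two estimators is no noisier than PPI++.

## 1 Introduction

An online experiment is often reviewed when only a fraction of its long-term outcomes have matured. The surrogate index imputes every outcome from short-term signals. It is precise, but it is biased if treatment bypasses those signals. PPI++ corrects the imputations with the matured outcomes. Under random labeling it is valid without surrogacy, and it is much less precise.

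Take the email experiment that motivates Chen (2026), with 10,000 customers and a fifth of the outcomes observed. In the corresponding simulation design, the surrogate-index interval is about half as wide as the PPI++ interval. Its coverage drops below 90% once 9% of the effect bypasses the surrogate. A test comparing the two estimators reaches 50% power only when that share is 37%. Chen calls the range between these values the *detection-damage gap*.

The gap suggests a compromise. Large violations are visible, so an analyst can return to PPI++ when they occur. Small ones are not, so the analyst might accept a wider interval there in exchange for a narrower one when surrogacy holds. We show that in this design no such compromise exists. Unlimited extra width inside the gap buys nothing. Any saving must be paid for at violations that the diagnostic detects with high probability.

Three literatures bear on the question.

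The *surrogate literature* supplies the estimators (Athey et al., 2019; Angelopoulos et al., 2023) and rules for combining them. Chen (2026) averages the two with a weight based on a Hausman (1978) statistic. He simulates an interval for this hybrid but gives it no coverage guarantee at local violations. Liu et al. (2026) select among surrogate-assisted estimators, with a pointwise risk guarantee that excludes local violations.

The *theory of expected length* supplies two end points. The usual normal interval is admissible (Joshi, 1969; Kabaila et al., 2010), so a saving at one parameter value must cost something at another. If the cost is unrestricted, Pratt (1961) shows that the largest saving at the 95% level is 15.0%. Armstrong and Kolesár (2021) extend such bounds to misspecified moment models. These results do not locate the cost or relate its size to the saving.

Work on *uncertain prior information* studies the range between those end points. For point estimation it runs from Hodges and Lehmann (1952) through Bickel (1984) to Armstrong et al. (2025). For intervals, Farchione and Kabaila (2008), Kabaila and Giri (2009), and Kabaila and Mainzer (2017) construct procedures by numerical optimization. The closest lower bounds we know are those of Kabaila and Kong (2016), which are computed numerically for a given problem. Benjamini et al. (1998) give a version of Pratt's interval with bounded length, and we use their construction.

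Our contributions, beginning with the main one, are as follows.

1. *A closed-form width inequality and a sharp threshold.* We bound the saving of every honest confidence set using only its expected width at large violations (Proposition 1). We then find exactly how far the region of extra width must extend (Proposition 2). To our knowledge both results are new even for a single normal mean.
2. *The exact exchange rate for small premiums.* The optimal saving follows a square-root law whose constant does not depend on the precision of the surrogate index (Proposition 3). In Chen's design, a closed-form interval comes within 2% of the PPI++ width of the optimum at every premium (Proposition 4).
3. *The worst-case coverage of the hybrid interval.* We compute it exactly and give percentiles that make the interval honest (Proposition 5).

**Organization.** Section 2 contains the model and the formal results. Section 3 evaluates them in Chen's design, Section 4 gives recommendations, and Section 5 discusses limitations. All proofs are in the appendices.

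## 2 Setup and Methods

### 2.1 Notation, Estimands, and Sampling Regime

Let $\tau$ be the average treatment effect. Write $P$ for the PPI++ estimate and $D$ for PPI++ minus the surrogate index. We work in the limit experiment that Chen uses to tune the hybrid. Section 2.4 connects it to unit-level data.

**Assumption 1 (Gaussian model).** The pair $(P,D)$ is bivariate normal with unknown mean $(\tau,h)\in\mathbb R^2$. Its standard deviations $\sigma_P,\sigma_D>0$ and its correlation $r\in(0,1)$ are known.

Surrogacy with a correctly specified index gives $h=0$. The diagnostic is $T=D/\sigma_D\sim N(\theta,1)$, where $\theta=h/\sigma_D$ is the standardized violation. Let $\sigma_S$ be the standard deviation of the surrogate index. In the *Hausman case* the index is uncorrelated with $D$, and then
$$r^2=\sigma_D^2/\sigma_P^2=1-\sigma_S^2/\sigma_P^2 .$$

Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha/2)$. A confidence set $C$ may be randomized and need not be an interval. We require only that the event $t\in C$ be jointly measurable in $t$, the data, and the randomization. The set is *honest* if $\Pr_{\tau,\theta}(\tau\in C)\ge1-\alpha$ for all $(\tau,\theta)$. With $|C|$ denoting Lebesgue measure, its *width profile* is
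$$\ell(\theta)=\sup_\tau\frac{\mathbb E_{\tau,\theta}|C|}{2\sigma_P}.$$

For $b\in\mathbb R$, let $\operatorname{cv}(b)$ be the solution $L$ of
$$\Phi(b-L)+\Phi(-b-L)=\alpha. \tag{1}$$
This is the usual critical value for an estimator whose bias is $b$ standard errors. The function $\operatorname{cv}$ is smooth, even, and strictly increasing in $|b|$. Expanding (1) gives
$$\operatorname{cv}(b)=z+\tfrac12zb^2+O(b^4). \tag{2}$$
For $L\ge z$, let $b_L\ge0$ solve $\operatorname{cv}(b_L)=L$. Equation (1) implies $L-b_L>\Phi^{-1}(1-\alpha)>0$.

### 2.2 Three Intervals

**Method 0: PPI++.** The interval $P\pm z\sigma_P$ is honest and has $\ell\equiv z$.

**Method 1: Trimmed interval.** Choose a cap $L\ge z$ and set $b=b_L$. Let $\operatorname{clip}(x)=\max\{-b,\min(x,b)\}$. The interval has endpoints
$$P+\sigma_P\bigl\{\pm L-\operatorname{clip}(T/r\pm L)\bigr\}. \tag{3}$$
When $|T|\le r(L-b)$, it is $P\pm(L-b)\sigma_P$. When $|T|\ge r(L+b)$, it has half-width $L\sigma_P$ and is shifted by $b\sigma_P$ toward the surrogate index.

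This is the modified Pratt interval of Benjamini et al. (1998), with their favored value zero replaced by the *anchor*
$$A=P-\sigma_PT/r. \tag{4}$$
The anchor is uncorrelated with $P$, hence independent of it, and is unbiased for $\tau$ under surrogacy. Steering an interval with an independent statistic is the device of Yu and Hoff (2018).

**Method 2: Simulation-calibrated interval (Chen, 2026).** The hybrid estimator is
$$H(P,T)=P-\sigma_D\,\frac{cT}{c+T^2},$$
with default $c=1.5$. Draw $(P^*,T^*)$ from the normal law with mean $(P,T)$ and the covariance of $(P,T)$. Report the $\alpha/2$ and $1-\alpha/2$ quantiles of $H(P^*,T^*)$. We treat these quantiles as computed without simulation error.

### 2.3 Structural Properties

Assumption 1 is in force throughout this subsection.

**Proposition 1 (Width inequality).** *Let $C$ be honest and let $L\ge z$. If $\ell(\theta)\le L$ whenever $|\theta|\ge2rL$, then*
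$$\frac{\mathbb E_{\tau,0}|C|}{2\sigma_P}\ \ge\ L-b_L\qquad\text{for every }\tau. \tag{5}$$
*In particular, every honest set with $\bar\ell=\sup_\theta\ell(\theta)<\infty$ satisfies*
$$\Phi\bigl(-\ell(0)\bigr)+\Phi\bigl(\ell(0)-2\bar\ell\bigr)\le\alpha. \tag{6}$$

The bound (5) places no restriction on the width at $0<|\theta|<2rL$. At $L=z$ it says that a set no wider than PPI++ at large violations saves nothing under surrogacy. The next result shows that this meaning of "large" is exact.

**Proposition 2 (Where the cost is paid).** *Fix $\bar\theta>0$. An honest set with*
$$\ell(0)<z\qquad\text{and}\qquad\ell(\theta)\le z\ \text{ for all }|\theta|\ge\bar\theta$$
*exists if and only if $\bar\theta>2rz$. When it exists, it can be taken to be an interval with coverage exactly $1-\alpha$ at every $(\tau,\theta)$.*

The upper edge of the detection-damage gap is the violation at which the diagnostic has 50% power. At $\alpha=0.05$ this is $\theta=1.960$, which agrees with $z$ to three decimals. Up to that rounding, the cost can be kept below the detection edge only when $r<1/2$. In the Hausman case this means $\sigma_P^2/\sigma_S^2<4/3$. The compromise of Section 1 is therefore available only when the surrogate index has little advantage over PPI++.

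We next determine what a small premium buys. Let $\mathcal S_r(\varepsilon)$ be the supremum of the relative saving $1-\ell(0)/z$ over honest sets with $\sup_\theta\ell(\theta)\le(1+\varepsilon)z$.

**Proposition 3 (Square-root law).** *For every $r\in(0,1)$,*
$$\lim_{\varepsilon\downarrow0}\frac{\mathcal S_r(\varepsilon)}{\sqrt\varepsilon}=\frac{\sqrt2}{z}.$$

Thus the saving exceeds the premium by an unbounded factor as the premium shrinks. At the 95% level the constant is $0.72$.

The intervals that prove Propositions 2 and 3 use deconvolution and are not intended for practice. The trimmed interval is a practical substitute.

**Proposition 4 (Near-optimality of the trimmed interval).** *The interval (3) has coverage exactly $1-\alpha$ at every $(\tau,\theta)$, and its half-width never exceeds $L\sigma_P$. Its profile is*
$$\ell(\theta)=L-\frac12\int_{L-b}^{L+b}\Pr\nolimits_\theta(|T|\le rx)\,dx. \tag{7}$$
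*Its excess over the lower bound (5) is therefore*
$$\ell(0)-(L-b)=\int_{L-b}^{L+b}\Phi(-rx)\,dx\ \le\ \int_{\Phi^{-1}(1-\alpha)}^\infty\Phi(-rx)\,dx. \tag{8}$$

At $\alpha=0.05$, the last integral is $0.039$ for $r=0.874$ and tends to $0.021$ as $r\to1$. These values are 2.0% and 1.1% of $z$.

The hybrid interval pays for its narrowness with coverage, and the payment can be computed.

**Proposition 5 (Worst-case coverage of the hybrid interval).** *(a) Let $H$ be any measurable estimator with $|H(P,T)-P|\le b\sigma_P$, and let $L>0$. At every $(\tau,\theta)$, the interval between the $\Phi(-L)$ and $\Phi(L)$ quantiles of $H(P^*,T^*)$ has coverage at least*
$$\Phi(L-b)-\Phi(-L-b). \tag{9}$$
*In particular, it is honest if $L=\operatorname{cv}(b)$.*

*(b) Chen's hybrid satisfies (a) with $b=(\sigma_D/\sigma_P)\sqrt c/2$. The infimum of the coverage of Method 2, over all $(\tau,\theta)$ and all covariances with $\sigma_D\le\sigma_P$, equals*
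$$\Phi(z-\sqrt c/2)-\Phi(-z-\sqrt c/2).$$

At $c=1.5$ and $\alpha=0.05$, the infimum is $0.906$. The condition $\sigma_D\le\sigma_P$ always holds in the Hausman case.

### 2.4 From the Gaussian Model to Experiments

The lower bound is not a consequence of reducing the data to two estimates. Consider Chen's partial-mediation model without covariates:
$$S_i=a_S+\gamma I_i+e_i,\qquad Y_i=a_Y+\beta S_i+\delta I_i+e_i'. \tag{10}$$
The arm indicators $I_i$ and the labeled set $\mathcal L$ are fixed, and each arm contains a labeled unit. The surrogate $S_i$ is always observed, while $Y_i$ is observed on $\mathcal L$. The errors are independent centered normals. Their two positive variances and the slope $\beta\ne0$ are known, and $(a_S,a_Y,\gamma,\delta)$ is unknown. The effect is $\tau=\beta\gamma+\delta$.

Let $\hat\gamma$ be the all-units difference in means of $S$. Let $D$ be the labeled difference in means of $Y-\beta S$, and put $P=\beta\hat\gamma+D$. Then $P$ is PPI++ with the true index.

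**Proposition 6 (Finite-sample lower bound).** *In model (10), the pair $(P,D)$ satisfies Assumption 1 with $h=\delta$. Proposition 1 holds at every sample size for every honest confidence set computed from the unit-level data, with the supremum defining $\ell$ also taken over the intercepts and (5) read as $\ell(0)\ge L-b_L$.*

In the other direction, the trimmed interval needs only a joint central limit theorem. Chen (2026, Proposition 3) proves one for the cross-fitted linear index at a fixed distribution.

**Proposition 7 (Asymptotic coverage).** *Along a sequence of experiments, suppose that $\sqrt n(P_n-\tau_n,D_n-h_n)$ converges to a centered normal law with a covariance as in Assumption 1. Suppose also that this covariance is consistently estimated. Then the plug-in version of (3) has coverage tending to $1-\alpha$, whatever the sequence $h_n$.*

## 3 Results in the Partial-Mediation Design

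Chen reports $\sigma_S=2.531$, $\sigma_P=5.214$, and $\sigma_D=4.465$ on the root-$n$ scale, for $n=10{,}000$ and a labeled fraction of $0.20$. These values give $r=0.874$. We evaluate the formulas above at $\alpha=0.05$ and run no new simulations.

### 3.1 The Threshold

The detection-damage gap spans roughly $0.4\le\theta\le2.0$ in this design. The threshold of Proposition 2 is $2rz=3.43$. At that violation about half of the effect bypasses the surrogate, and the diagnostic rejects with probability $0.93$. Any honest set based on $(P,D)$ that improves on PPI++ under surrogacy must be wider than PPI++ at some violation at least this large.

### 3.2 The Exchange Rate

**Table 1: Saving in expected width under surrogacy.**

| Premium $\varepsilon$ | $L$ | $b_L$ | Trimmed, $r=0.874$ | Trimmed, $r\to1$ | Limit from Proposition 1 | Limit from Pratt |
|---|---|---|---|---|---|---|
| 1% | 1.980 | 0.142 | 5.6% | 5.9% | 6.2% | 15.0% |
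| 5% | 2.058 | 0.323 | 10.2% | 10.8% | 11.5% | 15.0% |
| 10% | 2.156 | 0.467 | 12.3% | 13.0% | 13.8% | 15.0% |

*Notes:* premiums and savings are relative to PPI++, with $L=(1+\varepsilon)z$. The last two columns bound the saving of every honest set. Proposition 1 gives the tighter limit for premiums up to about 15%.

By (7), the trimmed profile increases with $|\theta|$. At $\theta=2$ it equals $1.92$, $1.92$, and $1.94$ in the three rows. These intervals are therefore narrower on average than PPI++ throughout the detection-damage gap, while covering exactly 95%.

### 3.3 The Hybrid Interval

**Table 2: Guaranteed and simulated coverage of Method 2.**

| $c$ | 0.5 | 1.0 | 1.5 | 2.0 | 3.0 |
|---|---|---|---|---|---|
| Guarantee (9) | 0.939 | 0.929 | 0.918 | 0.907 | 0.885 |
| Simulated by Chen | 0.939 | 0.931 | 0.929 | 0.918 | 0.893 |

*Notes:* the guarantee uses $\sigma_D/\sigma_P=0.856$. The second row is from Chen's sensitivity grid at direct-effect share $0.4$, with Monte Carlo standard errors of at most $0.01$.

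The guarantee is close to the simulated coverage at all five values of $c$.

## 4 Practical Recommendations

**Step 0: Check the normal approximation.** All three intervals rely on the conditions that justify PPI++, including random labeling and enough labeled outcome events in each arm.

**Step 1: Prespecify a premium.** Decide how much wider than PPI++ the interval may be when surrogacy clearly fails. If no extra width is acceptable, use PPI++. Proposition 2 shows that nothing based on $(P,D)$ then does better under surrogacy.

**Step 2: Report the trimmed interval.** For a positive premium, solve (1) for $b$ and use (3). Do not switch back to the PPI++ interval after a rejection, because doing so forfeits the coverage guarantee.

**Step 3: Adjust the hybrid if it is reported.** With $c=1.5$ and $\sigma_D\le\sigma_P$, the 1.1st and 98.9th percentiles of the simulated hybrid form an honest 95% interval in the Gaussian model.

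## 5 Discussion and Conclusion

The detection-damage gap shows where the surrogate-index interval fails without warning. It does not show where an honest interval must pay for using the index. That payment must reach violations of at least $2rz$ diagnostic standard errors. For a precise index, this is nearly twice the detection edge.

The proof explains the factor two. To first order, moving an acceptance region shortens the interval for data at one of its ends and lengthens it for data at the other end, $2z$ standard errors away. The cost can be passed outward in further steps of the same size. Our lower bound follows it with weights on a lattice of approximately that spacing.

The results have several limitations. At a fixed positive premium we bracket the optimal saving but do not determine it exactly. We do not claim that the convergence in Proposition 3 is uniform in $r$, and the saving just above the threshold of Proposition 2 may be very small. If baseline covariates predict the outcome, procedures using unit-level data should be compared with covariate-adjusted PPI++. Finally, we impose no restriction on the sign or size of the violation. Either kind of restriction changes the problem.

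# Appendix

In the Gaussian model we rescale so that $\sigma_P=1$. We write $\varphi$ for the standard normal density and put
$$W=T/r=P-A\sim N(\theta/r,\;r^{-2}).$$

## A Proof of the Width Inequality

### A.1 A Lattice Inequality for One Normal Mean

**Lemma A.** *Let $X\sim N(\mu,1)$, and let $C$ be a possibly randomized set with $\Pr_\mu(\mu\in C)\ge1-\alpha$ for all $\mu$. Let $L>z$, $b=b_L$, and $q=e^{-2Lb}$. Then*
$$\sum_{k\in\mathbb Z}q^{|k|}\bigl(\mathbb E_{2Lk}|C|-2L\bigr)\ \ge\ -2b.$$

*Proof. Step 1: reduction to tests.* This step is Pratt's (1961) method. Define
$$m(v)=\sum_{k\in\mathbb Z}q^{|k|}\varphi(v-2Lk),\qquad a_t(v)=\Pr(t\in C\mid X=v).$$
Tonelli's theorem gives
$$\sum_kq^{|k|}\,\mathbb E_{2Lk}|C|=\iint a_t(v)\,m(v)\,dv\,dt. \tag{A1}$$

Fix $t$. The ratio $R(v)=m(v)/\varphi(v-t)$ is a positive combination of the exponentials $e^{(2Lk-t)v}$, whose exponents take both signs. It is therefore strictly convex and tends to infinity in both directions. Hence it has a sublevel set $[l,u]$, with $R(l)=R(u)$, whose $N(t,1)$ probability is $1-\alpha$. Since $\int a_t(v)\varphi(v-t)\,dv\ge1-\alpha$, the Neyman–Pearson lemma gives
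$$\int a_t\,m\ \ge\ \int_l^um. \tag{A2}$$

Write $l=t-L+x$ and $u=t+L+y$. The probability condition becomes
$$\Phi(x-L)+\Phi(-y-L)=\alpha. \tag{A3}$$
This defines $y$ as a smooth, strictly increasing function $y(x)$, with
$$y(\pm b)=\pm b,\qquad y'(x)=\varphi(x-L)/\varphi(y+L).$$
The function $\Phi(x-L)+\Phi(-x-L)$ increases strictly in $|x|$ and equals $\alpha$ at $|x|=b$. Comparing it with (A3) shows that $y\le x$ if $|x|\le b$, and that $y>x$ otherwise.

*Step 2: the optimal region satisfies $-b\le y\le x\le b$.* Shifting the summation index shows that $m(v\pm2L)\ge q\,m(v)$ for all $v$.

Suppose $x>b$. Then $y>x$, so $l+2L\in(l,u)$ and $R(l+2L)\le R(l)$. On the other hand,
$$\frac{R(l+2L)}{R(l)}\ge q\,\frac{\varphi(x-L)}{\varphi(x+L)}=e^{2L(x-b)}>1,$$
which is a contradiction.

Suppose $x<-b$. Then $x<y<-b$, so $u-2L\in(l,u)$ and $R(u-2L)\le R(u)$. But
$$\frac{R(u-2L)}{R(u)}\ge q\,\frac{\varphi(y+L)}{\varphi(y-L)}=e^{-2L(y+b)}>1,$$
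which is again a contradiction. Hence $|x|\le b$, and the claim follows from Step 1.

*Step 3: splitting the lattice.* Put
$$\psi_t(w)=\sum_{k\ge0}q^k\varphi(t-L+w-2Lk).$$
Separating the two halves of the sum defining $m$ gives
$$m(t-L+w)=\psi_t(w)+q\,\psi_{-t}(-w),\qquad m(t+L+w)=q\,\psi_t(w)+\psi_{-t}(-w).$$
Define $F_t(x,y)=\int_0^x\psi_t-q\int_0^y\psi_t$, using oriented integrals. Then
$$\begin{aligned}\int_{t-L}^{t+L}m-\int_l^um&=\int_0^xm(t-L+w)\,dw-\int_0^ym(t+L+w)\,dw\\&=F_t(x,y)+F_{-t}(-y,-x).\end{aligned} \tag{A4}$$
The pair $(-y,-x)$ also satisfies (A3), and its first coordinate lies in $[-b,b]$.

*Step 4: each term is largest at the end of the curve.* We claim that, for every real $t$, the function $x\mapsto F_t(x,y(x))$ is nondecreasing on $[-b,b]$. Its derivative is
$$\varphi(x-L)\left\{\frac{\psi_t(x)}{\varphi(x-L)}-G(y(x))\right\},\qquad G(w)=\frac{q\,\psi_t(w)}{\varphi(w+L)}.$$
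The function $G$ is a positive combination of exponentials, so it is convex. Since $-b\le y(x)\le x\le b$ and $b<L$, we have $y(x)\in[x-2L,x]$. It therefore suffices to bound $G$ at the two ends of this interval.

At the right end, $x\le b$ gives
$$G(x)=e^{2L(x-b)}\frac{\psi_t(x)}{\varphi(x-L)}\le\frac{\psi_t(x)}{\varphi(x-L)}.$$
At the left end, $q\,\psi_t(x-2L)$ is the series for $\psi_t(x)$ without its $k=0$ term. Hence
$$G(x-2L)=\frac{q\,\psi_t(x-2L)}{\varphi(x-L)}\le\frac{\psi_t(x)}{\varphi(x-L)}.$$
This proves the claim. In particular,
$$F_t(x,y(x))\le F_t(b,b)=(1-q)\int_0^b\psi_t .$$

*Step 5: integration over $t$.* Applying Step 4 to both terms of (A4) and using (A2) gives, for every $t$,
$$\int a_t\,m\ \ge\ \int_{t-L}^{t+L}m-(1-q)\int_0^b\{\psi_t(w)+\psi_{-t}(w)\}\,dw.$$
The first term on the right integrates over $t$ to $2L\sum_kq^{|k|}$. Since $\int\psi_t(w)\,dt=1/(1-q)$ for every $w$, the subtracted term integrates to $2b$. Equation (A1) completes the proof. ∎

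### A.2 Proof of Proposition 1 (Width Inequality)

Fix $\tau_0$ and restrict the parameters to the line $(\tau,\theta)=(\tau_0+\mu,\,r\mu)$, $\mu\in\mathbb R$. On this line $X=P-\tau_0$ is $N(\mu,1)$. The anchor $A$ is independent of $X$, and its law $N(\tau_0,r^{-2}-1)$ does not depend on $\mu$. The data are equivalent to $(X,A)$, so $C-\tau_0$ is a randomized confidence set for $\mu$ based on $X$.

Suppose $L>z$. The lattice point $\mu=2Lk$ has $\theta=2rLk$. By hypothesis, every term of Lemma A with $k\ne0$ is nonpositive. Hence $\mathbb E_{\tau_0,0}|C|\ge2L-2b_L$, which is (5).

If $L=z$, the hypothesis also holds for every $L'>z$. Apply the result at $L'$ and let $L'\downarrow z$.

For (6), note first that $\bar\ell\ge z$. Otherwise (5) at $L=z$ would give $\ell(0)\ge z>\bar\ell$. Taking $L=\bar\ell$ now gives $0\le\bar\ell-\ell(0)\le b_{\bar\ell}$. The left side of (1) increases in $b\ge0$, so substituting $b=\bar\ell-\ell(0)$ gives (6). ∎

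## B Proofs of Sharpness

### B.1 Small Perturbations of the PPI++ Interval

Let $\eta$ be continuously differentiable, with $\eta$ and $\eta'$ bounded. For $s>0$, define
$$C_s=\bigl\{t:\ |P-t-s\eta(t-A)|\le\operatorname{cv}\bigl(s\eta(t-A)\bigr)\bigr\}.$$
Let $N_0(x)$ and $N_1(x)$ be the suprema of $|\eta|$ and $|\eta'|$ on $[x-1,x+1]$. Let $\varphi_r$ be the $N(0,r^{-2})$ density. For $W\sim N(\mu,r^{-2})$, put
$$g(\mu)=\frac12\int_{\mu-z}^{\mu+z}(\eta'*\varphi_r)(x)\,dx,\qquad Q(\mu)=\frac12\sum_\pm\mathbb E\Bigl[\bigl(\tfrac z2N_0^2+2N_0N_1\bigr)(W\pm z)\Bigr].$$

**Lemma B.** *The set $C_s$ has coverage exactly $1-\alpha$. There is a constant $B$ such that, for all sufficiently small $s$, the set is an interval and*
$$\ell(r\mu)\le z-s\,g(\mu)+(1+Bs^2)\,s^2Q(\mu)\qquad\text{for all }\mu.$$

*Proof.* Given $A$, the variable $P-\tau$ is standard normal. The coverage statement follows from (1).

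Put $w=t-A$. Then $t\in C_s$ exactly when
$$w+s\eta(w)-\operatorname{cv}(s\eta(w))\ \le\ W\ \le\ w+s\eta(w)+\operatorname{cv}(s\eta(w)).$$
For small $s$, both outer expressions have derivative at least $1/2$ in $w$. Hence $C_s=A+[w_-,w_+]$, where
$$w_\pm=W\pm\operatorname{cv}(a_\pm)-a_\pm,\qquad a_\pm=s\eta(w_\pm).$$

By (2), for small $s$ we have $|w_\pm-(W\pm z)|\le2|a_\pm|\le1$, uniformly in $W$. With $N_0$ and $N_1$ evaluated at $W\pm z$, it follows that $|a_\pm|\le sN_0$ and
$$|a_\pm-s\eta(W\pm z)|\le2s^2N_0N_1,\qquad\operatorname{cv}(a_\pm)-z\le(1+Bs^2)\tfrac z2s^2N_0^2.$$
The half-width is
$$z+\tfrac12\sum_\pm\{\operatorname{cv}(a_\pm)-z\}-\tfrac12(a_+-a_-).$$
Take expectations and use $\tfrac12\mathbb E\{\eta(W+z)-\eta(W-z)\}=g(\mu)$. The law of $W$ does not depend on $\tau$, so the result bounds $\ell(r\mu)$. ∎

Both constructions below use the following kernel. Take a nonzero, real, even, smooth function with compact support. Let $K$ be the square of its Fourier transform, normalized to integrate to one. Then $K$ is an even Schwartz density. It is analytic, so its zeros are isolated. Its Fourier transform is smooth and compactly supported.

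Put $K_\lambda(x)=\lambda K(\lambda x)$. Define $J_\lambda$ by
$$\widehat{J_\lambda}(\omega)=\widehat{K_\lambda}(\omega)\,e^{\omega^2/(2r^2)},\qquad\text{where }\hat f(\omega)=\int e^{i\omega x}f(x)\,dx.$$
Then $J_\lambda$ is a real, even Schwartz function with integral one, and $J_\lambda*\varphi_r=K_\lambda$.

### B.2 Proof of Proposition 2 (Where the Cost Is Paid)

If $\bar\theta\le2rz$, Proposition 1 with $L=z$ gives $\ell(0)\ge z$. This proves necessity.

For sufficiency, let $M=\bar\theta/r>2z$ and $E=\{0\}\cup\{\mu:|\mu|\ge M\}$. Let $p$ be the standard Cauchy density. Define $\eta$ by $\eta(0)=0$ and
$$\eta'(x)=p(x)-\tfrac12J_\lambda(x-M/2)-\tfrac12J_\lambda(x+M/2).$$
We will use the elementary inequalities
$$\frac1{2(1+v^2)(1+\mu^2)}\le\frac1{1+(\mu+v)^2}\le\frac{2(1+v^2)}{1+\mu^2}. \tag{B1}$$

*Step 1: the first-order term is positive on $E$.* We have
$$2g(\mu)=\int_{\mu-z}^{\mu+z}p*\varphi_r-\frac12\sum_\pm\int_{\mu-z}^{\mu+z}K_\lambda(x\pm M/2)\,dx.$$
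By (B1), the first integral is at least $c_1/(1+\mu^2)$ for some $c_1>0$.

Since $z<M/2<M-z$, there is a $c_2>0$ such that, for every $\mu\in E$, the window $[\mu-z,\mu+z]$ lies at distance at least $c_2(1+|\mu|)$ from $\pm M/2$. Chebyshev's inequality then bounds the subtracted term by $c_3/\{\lambda^2(1+\mu^2)\}$.

None of these constants depends on $\lambda$. Fix $\lambda$ large enough that
$$g(\mu)\ge\frac{c_1}{4(1+\mu^2)}\qquad\text{on }E.$$

*Step 2: the second-order term decays at least as fast.* The function $\eta'$ is even, has integral zero, and is $O(x^{-2})$. Hence $\eta$ is odd, and $\eta(x)=-\int_x^\infty\eta'=O(1/x)$ as $x\to\infty$. Both $N_0^2$ and $N_0N_1$ are therefore bounded by a multiple of $1/(1+x^2)$. By (B1), $Q(\mu)\le c_4/(1+\mu^2)$.

For small $s$, Lemma B now gives $\ell(r\mu)<z$ at every $\mu\in E$. ∎

### B.3 Proof of Proposition 3 (Square-Root Law)

Take $L=(1+\varepsilon)z$. Equation (2) gives $b_L=\sqrt{2\varepsilon}\,\{1+O(\varepsilon)\}$. By Proposition 1,
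$$\mathcal S_r(\varepsilon)\le\frac{b_L}z-\varepsilon=\frac{\sqrt{2\varepsilon}}z+O(\varepsilon).$$

For the reverse bound, fix $\zeta\in(0,1)$. Choose $\lambda$ with $\int_{-z}^zK_\lambda\ge1-\zeta$, and set $\eta(x)=2\int_0^xJ_\lambda$. Then
$$g(\mu)=\int_{\mu-z}^{\mu+z}K_\lambda$$
is continuous and strictly positive, and $g(0)\ge1-\zeta$.

As $|x|\to\infty$, we have $|\eta(x)|\to1$ and $\eta'(x)\to0$. Thus $Q$ is bounded and, by dominated convergence, tends to $z/2$ as $|\mu|\to\infty$. Choose a compact set outside which $Q\le(1+\zeta/2)z/2$.

On that compact set $g$ is bounded away from zero, so Lemma B gives $\ell(r\mu)\le z$ there for small $s$. Outside it we may drop the negative term $-sg$. Hence, for small $s$,
$$\sup_\theta\ell(\theta)\le z\{1+(1+\zeta)s^2/2\},\qquad\ell(0)\le z-(1-\zeta)s+O(s^2).$$
Taking $s=\sqrt{2\varepsilon/(1+\zeta)}$ gives
$$\liminf_{\varepsilon\downarrow0}\frac{\mathcal S_r(\varepsilon)}{\sqrt\varepsilon}\ge\frac{1-\zeta}{\sqrt{1+\zeta}}\cdot\frac{\sqrt2}z.$$
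Let $\zeta\downarrow0$. ∎

## C Proofs for the Explicit Intervals and the Experiments

### C.1 Proof of Proposition 4 (Trimmed Interval)

Let $f(x)=x-\operatorname{clip}(x)$, which is nondecreasing. The endpoints in (3) are $A+f(W\pm L)$.

If $\tau>A$, the unique solution of $f(x)=\tau-A$ is $x=\tau-A+b$. The interval then covers exactly when $|P-\tau-b|\le L$. If $\tau<A$, it covers exactly when $|P-\tau+b|\le L$. By (1), each event has conditional probability $1-\alpha$ given $A$. Since $\Pr(A=\tau)=0$, the coverage is exactly $1-\alpha$.

Because $b<L$, the width equals
$$2L-\{\operatorname{clip}(W+L)-\operatorname{clip}(W-L)\}=2L-\int_{L-b}^{L+b}\mathbf 1\{|W|\le x\}\,dx.$$
This is at most $2L$, and taking expectations gives (7). At $\theta=0$ we have $\Pr(|T|\le rx)=1-2\Phi(-rx)$. Together with $L-b>\Phi^{-1}(1-\alpha)$, this gives (8). ∎

### C.2 Proof of Proposition 5 (Hybrid Interval)

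*Part (a).* Regard $H$ as a function of $(P,A)$. Given the data, $P^*\sim N(P,1)$ is independent of $A^*=P^*-T^*/r$. The conditional law of $A^*$ depends only on $A$.

Fix $\tau$ and condition on $A$. When $P-\tau=x$, the simulated probability of the event $H(P^*,A^*)<\tau$ is
$$U(x)=\int F(y)\varphi(y-x)\,dy,\qquad F(y)=\Pr\{H(\tau+y,A^*)<\tau\mid A\}.$$
The function $F$ takes values in $[0,1]$. It equals one for $y<-b$ and zero for $y>b$. Hence $U(-b)\ge1/2\ge U(b)$. By continuity, $U(x_0)=1/2$ for some $x_0\in[-b,b]$.

Now view $F$ and $1-F$ as tests of size $1/2$ under $N(x_0,1)$. The Neyman–Pearson lemma, used as in Cohen et al. (2019), gives
$$\Phi(-|x-x_0|)\le U(x)\le\Phi(|x-x_0|).$$
If $|P-\tau-x_0|<L$, then $\Phi(-L)<U(P-\tau)<\Phi(L)$, so $\tau$ lies between the two quantiles. This event has conditional probability $\Phi(L-|x_0|)-\Phi(-L-|x_0|)$, which is at least (9). Averaging over $A$ proves (a).

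*Part (b).* The maximum of $|cx/(c+x^2)|$ is $\sqrt c/2$. Part (a) therefore shows that the infimum is at least the stated value.

For the reverse inequality, take the Hausman covariance $\sigma_D=r$, set $\theta=\sqrt c/2$, and let $r\uparrow1$. With independent standard normals $X,X',V,V'$, write
$$P=\tau+X,\qquad T=\theta+rX+\sqrt{1-r^2}\,V,$$
$$P^*=P+X',\qquad T^*=T+rX'+\sqrt{1-r^2}\,V'.$$
Then, pointwise,
$$H(P^*,T^*)-\tau\ \longrightarrow\ f_c(\theta+X+X')-\theta,\qquad f_c(x)=\frac{x^3}{c+x^2}.$$
The function $f_c$ is strictly increasing, and $f_c(\sqrt c)=\theta$. The limit therefore has the sign of $X+X'-\sqrt c/2$.

By dominated convergence, the simulated probabilities of $H<\tau$ and of $H\le\tau$ both tend to $\Phi(\sqrt c/2-X)$. Hence the coverage tends to $\Pr(|X-\sqrt c/2|\le z)$, which is the stated value. ∎

### C.3 Proof of Proposition 6 (Finite-Sample Lower Bound)

The statistic $\hat\gamma$ depends only on the errors $e_i$, and $D$ depends only on the errors $e_i'$. They are independent nondegenerate normals with means $\gamma$ and $\delta$. Assumption 1 thus holds, with $r=\sigma_D/\sigma_P\in(0,1)$.

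Let $\bar I$ and $\bar I_{\mathcal L}$ be the treated shares among all units and among labeled units. Restrict the model to $a_S=-\gamma\bar I$ and $a_Y=-\delta\bar I_{\mathcal L}$. The pair $(\tau,\theta)$ still ranges over $\mathbb R^2$. By the factorization theorem,
$$\sum_i(I_i-\bar I)S_i\qquad\text{and}\qquad\sum_{i\in\mathcal L}(I_i-\bar I_{\mathcal L})(Y_i-\beta S_i)$$
are jointly sufficient in this submodel. They are fixed nonzero multiples of $\hat\gamma$ and $D$.

On the submodel, every set computed from unit-level data therefore has the same law as a randomized set based on $(P,D)$. Proposition 1 applies to the latter. Its profile is no larger than the profile in the full model, which gives $\ell(0)\ge L-b_L$. Inequality (6) follows from this as in Appendix A.2. ∎

### C.4 Proof of Proposition 7 (Asymptotic Coverage)

Let $\sigma_D$ denote the limiting standard deviation of $\sqrt n(D_n-h_n)$. It suffices to consider subsequences along which $\sqrt n\,h_n/\sigma_D\to\theta\in[-\infty,\infty]$.

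Let $X_n$ be the studentized error of $P_n$, and let $T_n$ and $\hat r_n$ be the diagnostic and the estimated correlation. After centering at $\tau_n$ and studentizing, the endpoints are
$$X_n\pm L-\operatorname{clip}(T_n/\hat r_n\pm L).$$

If $\theta$ is finite, they converge jointly in distribution to the centered endpoints in the Gaussian model. Each limiting endpoint equals $A-\tau$ or one of the four variables $P-\tau\pm L\pm b$, so it has no atom at zero. The coverage therefore converges to $1-\alpha$ by Proposition 4.

If $\theta$ is infinite, the endpoints converge to $X-b\operatorname{sign}(\theta)\pm L$, with $X$ standard normal. The coverage converges to $1-\alpha$ by (1). ∎
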